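\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\po}{\mathtt{po}}
\newcommand{\rf}{\mathtt{rf}}
\newcommand{\rfi}{\mathtt{rfi}}
\newcommand{\rfe}{\mathtt{rfe}}
\newcommand{\co}{\mathtt{co}}
\newcommand{\fr}{\mathtt{fr}}
\newcommand{\ow}{\mathtt{ow}}
\newcommand{\hb}{\mathtt{hb}}
\newcommand{\W}{\mathtt{W}}
\newcommand{\R}{\mathtt{R}}
\newcommand{\U}{\mathtt{U}}
\newcommand{\wrt}{\mathit{wr}}
\newcommand{\hd}{\mathit{hd}}
\newcommand{\past}{\mathit{past}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Arb}{\mathrm{Arb}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}

\title{Append Release-Acquire Is the Strongest Cycle-Defined Memory Model with Tractable Read-From Consistency, Unless P\,=\,NP}
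\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient read-from-optimal stateless model checking under Release-Acquire (RA) relies on a polynomial-time test for whether a read-from relation is feasible. We determine how far the memory model can be strengthened before this test becomes NP-hard. We consider all coherent models defined by forbidding cycles of program-order, read-from, coherence and from-read edges. Unless P\,=\,NP, the tractable models in this class have a strongest member, which we call \emph{Append Release-Acquire} (ARA). It lies strictly between RA and Strong RA, and equals the latter in the absence of read-modify-writes. ARA has a cubic-time test and optimal exploration with polynomial delay. For every model in the class that forbids even one ARA execution, the test is NP-hard. We also give an effective dichotomy for models defined by regular acyclicity and irreflexivity axioms in a normal form that covers SC, TSO, RA and Strong RA. Each such model is either NP-complete to test, or is decided by one round of saturation and one acyclicity check.
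\end{abstract}

\section{Introduction}

The number of schedulings of a concurrent program is usually far larger than the number of its behaviors. Stateless model checking (SMC)~\cite{God97} with dynamic partial order reduction (DPOR)~\cite{FG05} therefore groups executions into classes and runs one execution from each. A particularly useful grouping keeps only the program order $\po$ and the read-from relation $\rf$, and forgets the coherence order $\co$ between writes. The resulting objects are called \emph{weak traces}.

Forgetting $\co$ has a price. To know whether a weak trace is feasible, one must decide whether \emph{some} coherence order makes it legal. Abdulla, Atig, Jonsson and Ngo~\cite{AAJN18} solved this \emph{consistency problem} for Release-Acquire (RA) by \emph{saturation}, which collects the coherence edges that every solution must have. They obtained a DPOR algorithm that visits each weak trace once and spends polynomial time on it. They expected the approach to extend to other memory models, and named Strong RA (SRA)~\cite{LGV16} as an example.

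What is known about this question concerns individual models. Consistency is polynomial for RA, for several weaker fragments of C/C++11, and for SRA without read-modify-writes (RMWs)~\cite{TAC23}. It is NP-complete for Sequential Consistency (SC)~\cite{GK97} and for SRA with RMWs~\cite{TAC23}. These results do not say which guarantees cause the hardness. They leave open, for instance, whether a well-chosen model could rule out store buffering, or make independent readers agree on the order of writes, and still be tractable.

\begin{figure}[ht]
\centering
\begin{tabular}{l|c|c|c}
 & (a) & (b) & (c)\\
 & $\begin{array}{l||l}x:=1&y:=1\\ y:=2&x:=2\end{array}$
 & $\begin{array}{l||l}x:=1&y:=1\\ a:=\mathtt{swap}(y,2)&b:=\mathtt{swap}(x,2)\end{array}$
 & $\begin{array}{l||l}x:=1&y:=1\\ a:=y&b:=x\end{array}$\\
 & finally $x=y=1$ & $a=b=0$ & $a=b=0$\\ \hline
RA & allowed & allowed & allowed\\
ARA & forbidden & allowed & allowed\\
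SRA & forbidden & forbidden & allowed\\
SC & forbidden & forbidden & forbidden
\end{tabular}
\caption{Three programs, each with one outcome. Initially $x=y=0$.}
\label{fig:litmus}
\end{figure}

Figure~\ref{fig:litmus} illustrates the issue. Each of the three outcomes corresponds to a cycle with two $\po$ edges. We show that (a) can be ruled out at no loss of tractability, whereas forbidding the cycle of (b) or (c) makes consistency NP-hard, whatever other cycles are forbidden with it. Tractability is not monotone, however. Adding to RA only the ban on the cycle of (a) gives an NP-complete problem. Banning its longer variants as well makes the problem polynomial again.

In this paper we study all \emph{cycle models}. Such a model requires per-variable coherence, atomicity of RMWs and acyclicity of $\po\cup\rf$. In addition it forbids an arbitrary set of cycle shapes built from $\po$, $\rf$, $\co$ and from-read ($\fr$) edges. A shape may specify the kind and access mode of each event, and may contain fences. Our results are the following.

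\begin{enumerate}
\item We introduce \emph{Append Release-Acquire} (ARA). In ARA a plain store always goes to the end of the current coherence order, while an RMW may still attach to an older write. ARA belongs to a family of \emph{arbitration models}. For each of them, saturation decides consistency in cubic time, and weak traces can be explored optimally with polynomial delay (Theorems~\ref{thm:sat} and~\ref{thm:dpor}).
\item Every cycle model that forbids some ARA trace has an NP-hard consistency problem (Theorem~\ref{thm:main}). So, unless P\,=\,NP, ARA is the strongest tractable cycle model. Under the same assumption, SRA has this role when there are no RMWs, and RA has it among the models that give RMWs all the guarantees of stores (Corollary~\ref{cor:ra}).
\item For \emph{flat} models, which are given by regular axioms in the normal form of Definition~\ref{def:flat}, we complete the classification. Each is an arbitration model or has an NP-complete consistency problem, and an algorithm finds which alternative holds (Theorem~\ref{thm:dich}).
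\end{enumerate}

In summary, saturation already covers every flat model that any polynomial-time method can cover, unless P\,=\,NP. Our lower bounds allow unboundedly many threads and variables. They concern the consistency queries made during exploration, and we do not claim them for enumeration algorithms that avoid such queries.

\section{Basic Notation}

For binary relations $R$ and $R'$, we write $R;R'$ for their composition, and $R^+$ and $R^*$ for the transitive and the reflexive transitive closure of $R$. For a set $A$, $[A]$ is the identity on $A$ and $R|_A$ is $[A];R;[A]$. A walk may repeat vertices, and a closed walk has at least one edge. A relation on a finite set is \emph{cyclic} if it has a closed walk, or equivalently if none of its powers is empty. Note that $R;R'$ is cyclic iff $R';R$ is.

\section{Model}

\paragraph{Events.}
Fix a finite set $\Lambda$ of \emph{labels}. Each label has one of four types: store ($\W$), load ($\R$), update ($\U$, a successful RMW), or fence. Different labels of one type represent different access modes. We assume at least one store label and one load label. An event has a label, a thread and, unless it is a fence, a variable. Stores and updates are \emph{writes}. Loads and updates are \emph{reads}. Each variable has an \emph{initializer}, a store that belongs to no thread. Values play a role only in \S\ref{sec:dpor}.

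\paragraph{Traces.}
A \emph{weak trace} is a triple $\langle E,\po,\rf\rangle$. Here $E$ is a finite set of events, $\po$ totally orders the events of each thread, and $\rf$ links each read to its \emph{source}, a write on the same variable. We split $\rf$ into the edges $\rfi$ within a thread and the remaining edges $\rfe$. A walk of $\po$ and $\rf$ edges is \emph{causal}, and $\hb:=(\po\cup\rf)^+$.

A \emph{total trace} has in addition a strict order $\co$, also written $<_\co$, which totally orders the writes on each variable, initializer first. Let $\wrt(e)$ be $e$ if $e$ is a write, and the source of $e$ if $e$ is a load. The \emph{overwrite} relation is
\[
\ow:=\{\langle a,b\rangle\mid \wrt(a)<_\co b\}.
\]
An $\ow$ edge is thus a $\co$ edge if it leaves a write, and an $\fr$ edge if it leaves a load. We write $\ow_x$ for the part of $\ow$ on variable $x$.

\paragraph{Coherence.}
A total trace is \emph{coherent} if
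\begin{enumerate}
\item[(C1)] $\po\cup\rf$ is acyclic;
\item[(C2)] every update immediately follows its source in $\co$; and
\item[(C3)] for each $x$, the restriction of $\po\cup\rf\cup\ow$ to the events on $x$ is acyclic.
\end{enumerate}
By (C1), $\rfi\subseteq\po$. By (C2), $\wrt$ never decreases along an $\rf$ edge, so
\begin{equation}\label{eq:collapse}
(\rf\cup\ow)^*;\ow\;\subseteq\;\ow .
\end{equation}

\begin{lemma}\label{lem:one}
Let $H$ be a strict partial order on the events on $x$. Then $H\cup\ow_x$ is acyclic iff $b\le_\co\wrt(a)$ for every $\langle b,a\rangle\in H$ in which $b$ is a write.
\end{lemma}
\begin{proof}
A pair that violates the inequality gives a cycle of length two. Conversely, suppose that the inequalities hold and that a cycle exists. Let $\langle a_i,b_i\rangle$ be its $\ow$ edges in order. Either $b_i=a_{i+1}$ or $\langle b_i,a_{i+1}\rangle\in H$. Hence $b_i\le_\co\wrt(a_{i+1})<_\co b_{i+1}$ all around the cycle, which is impossible.
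\end{proof}

\paragraph{Release-Acquire and Its Variants.}
A \emph{model} is a set of total traces. A smaller set is a \emph{stronger} model. SC consists of the coherent traces in which $\po\cup\rf\cup\ow$ is acyclic. RA consists of those in which $\po\cup\rf\cup\ow_x$ is acyclic for each $x$. By Lemma~\ref{lem:one}, a coherent trace is in RA iff $\hb;\ow$ is irreflexive. SRA consists of the RA traces in which $\po\cup\rf\cup\co$ is acyclic.

\begin{definition}
ARA consists of the RA traces in which $\po\cup\rf\cup([\W];\co)$ is acyclic.
\end{definition}

Equivalently, an RA trace is in ARA if its events can be listed in an order extending $\hb$ such that each store is $\co$-after all previously listed writes on its variable. We have $\mathrm{SRA}\subseteq\mathrm{ARA}\subseteq\mathrm{RA}$. Figure~\ref{fig:litmus} shows that both inclusions are strict when updates are available. Without updates, ARA and SRA coincide.

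\paragraph{Cycle Models.}
A \emph{path shape} is a word $\lambda_0\rho_1\lambda_1\cdots\rho_m\lambda_m$ with $m\ge1$, labels $\lambda_i\in\Lambda$, and \emph{steps} $\rho_i\in\{\po,\rfi,\rfe,\ow\}$. It must be well typed: an $\rfi$ or $\rfe$ step goes from a write label to a read label, and an $\ow$ step goes from a non-fence label to a write label. Two shapes are concatenated by merging the last label of the first with an equal first label of the second. A \emph{cycle shape} is a path shape with $\lambda_0=\lambda_m$, taken up to rotation. A trace \emph{contains} a cycle shape if it has a closed walk with these labels and steps.

\begin{definition}
For a set $L$ of cycle shapes, $\M(L)$ is the set of coherent traces that contain no shape of $L$. Models of this form are \emph{cycle models}.
\end{definition}

The set $L$ need not be finite or even computable. Every cycle model includes SC.

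\paragraph{Consistency.}
A weak trace is \emph{$\M$-consistent} if some $\co$ extends it to a trace in $\M$. The model is fixed and the weak trace is the input. We call $\M$ \emph{tractable} if $\M$-consistency is in P.

\section{Saturation}\label{sec:sat}

In this section we describe the models for which we can decide consistency by saturation. A \emph{bridge} is a path shape without $\ow$ steps whose first and last labels are store labels. A store has no incoming $\rf$ edge, so a bridge ends with a $\po$ step. For a set $B$ of bridges, let $R_B$ relate two stores if they are joined by a walk with shape in $B$.

\begin{definition}
Let $L_1$ be a regular set of cycle shapes, each with exactly one $\ow$ step, and let $B$ be a regular set of bridges. The \emph{arbitration model} $\Arb(L_1,B)$ consists of the traces of $\M(L_1)$ in which $R_B\cup\co|_\W$ is acyclic.
\end{definition}

The second condition asks for one total order on all stores that respects both $\co$ and the relation $R_B$, which is known from the weak trace.

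Let $L_1$ consist of all shapes with one $\ow$ step. With $B=\emptyset$ we obtain RA. With $B$ the set of all bridges we obtain ARA. To see this, note that by (C2) a $\co$ edge from a store to an update lies in $\rf^+\cup(\co|_\W;\rf^+)$. Hence a cycle of $\po\cup\rf\cup([\W];\co)$ yields a cycle of $\hb|_\W\cup\co|_\W$, and the converse is immediate.

\begin{theorem}\label{thm:sat}
For every arbitration model, and in particular for ARA, consistency of a weak trace with $n$ events can be decided in time $O(n^3)$.
\end{theorem}
\begin{proof}
Reject if (C1) fails or if two updates have the same source. Otherwise the writes fall into \emph{chains}. Each chain consists of a store, its \emph{head}, followed by updates that each read from the previous member. Let $\hd(e)$ be the head of the chain of $\wrt(e)$. A coherence order satisfies (C2) iff it lists the chains of each variable one after another. It is then determined by its restriction to stores.

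Let $D$ be the set of pairs $\langle b,a\rangle$ of events on one variable, with $b$ a write, that are joined by a causal walk of one of two kinds. Either all events of the walk are on that variable, or the shape of the walk, closed by an $\ow$ step, is in $L_1$. By Lemma~\ref{lem:one} and the definition of $\ow$, a total extension satisfies (C3) and avoids $L_1$ iff $b\le_\co\wrt(a)$ for all $\langle b,a\rangle\in D$.

We saturate by building a relation $\prec$ on stores. For each $\langle b,a\rangle\in D$ with $\hd(b)\ne\hd(a)$, put $\hd(b)\prec\hd(a)$. If instead $\hd(b)=\hd(a)$ and $b$ comes after $\wrt(a)$ in the chain, reject. Also put each initializer before the other stores on its variable. The extensions in $\M(L_1)$ are now exactly the orderings of chains that respect $\prec$.

Accept iff ${\prec}\cup R_B$ is acyclic. This is necessary, because ${\prec}\subseteq\co|_\W$ in any solution. It is sufficient, because we can order the chains by a linear extension of ${\prec}\cup R_B$. Both $D$ and $R_B$ are computed by one search from each event in the product of the trace with a fixed automaton. Each search takes time $O(n^2)$.
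\end{proof}

\section{DPOR Algorithm}\label{sec:dpor}

We next show that tractability suffices for optimal exploration. The algorithm adapts the schedules of~\cite{AAJN18}, and the two properties of the model that it needs are those identified in~\cite{KRV19}.

A program consists of finitely many deterministic, non-blocking threads. The next instruction of a thread is computable in polynomial time from the values it has read, and every run has at most $n$ events. A \emph{prefix} is an $\M$-consistent weak trace in which each thread has executed an initial part of its code, every read returning the value of its source. It is \emph{complete} if all threads have terminated. Let $\past(e)$ consist of $e$ and its $\hb$-predecessors. Every cycle model has the following properties.
\begin{enumerate}
\item[(P1)] Restricting a consistent weak trace to a set that contains the initializers and is closed under $\past$ preserves consistency.
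\item[(P2)] A prefix can be extended by the next instruction of any unterminated thread.
\end{enumerate}
For (P2), take a witnessing $\co$. If the new event reads, let it read from the $\co$-last write, and if it writes, place it last in $\co$. It then has no outgoing edge and lies on no cycle.

\subsection{Algorithm}
The procedure $\textsc{Explore}(P)$ takes a prefix $P$, which initially contains only the initializers. If $P$ is complete, it outputs $P$. Otherwise it picks an unterminated thread. If the next instruction of that thread does not read, the procedure adds it to $P$ and recurses.

Suppose that the next instruction $r$ reads. For a prefix $D$ in which $r$ is still next, let $D+r(w)$ be the result of executing $r$ with source $w$. A \emph{schedule} is a pair $\langle D,w\rangle$ such that $D$ is such a prefix, $D=P\cup\past(w)$, and $D+r(w)$ is a prefix. The procedure does the following.
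\begin{enumerate}
\item Record all schedules of the form $\langle P,w\rangle$.
\item For each recorded schedule $\langle D,w\rangle$, call $\textsc{Explore}(D+r(w))$ once.
\item Whenever such a call outputs a trace $T$, form the set $P\cup\past(a)\cup\past(a')$ for each pair of events $a,a'$ of $T$. Try every extension $D'$ of this set by one event $w'$, and record $\langle D',w'\rangle$ if it is a new schedule.
\end{enumerate}

\subsection{Properties of the Algorithm}

\begin{theorem}\label{thm:dpor}
For every tractable cycle model, \textsc{Explore} outputs each complete prefix exactly once, with delay polynomial in $n$ and the size of the program.
\end{theorem}
\begin{proof}
We show by downward induction on $|P|$ that $\textsc{Explore}(P)$ outputs each complete extension of $P$ once. Only the reading case needs an argument. By (P1) and (C1), a complete extension of $P$ extends $D+r(w)$ for exactly one schedule, namely the one where $w$ is the source of $r$ and $D=P\cup\past(w)$. So it suffices to show that every schedule $\langle D,w\rangle$ is recorded.

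We use induction on $|D|$. Step~1 handles $w\in P$. Otherwise $D^-:=D\setminus\{w\}$ is a prefix. It equals $P\cup\past(a)\cup\past(a')$, where $a$ is the immediate $\po$-predecessor of $w$ and $a'$ is its source; an initializer stands in for a missing one. By (P2), we can extend $D^-$ by $r$ and then to a complete prefix $T$. The schedule of $T$ lies within $D^-$, so it is recorded and $T$ is output. Step~3 then records $\langle D,w\rangle$.

By (P2), every call outputs at least one trace. Between two outputs, at most $n+1$ active calls perform Step~3 and at most $n$ new calls begin. Each does polynomial work if the recorded schedules are kept in a trie.
\end{proof}

As in~\cite{AAJN18}, the recorded schedules may take exponential space.

\section{The Strongest Tractable Model}\label{sec:hard}

In this section we prove that no tractable cycle model forbids an ARA trace, unless P\,=\,NP. We first identify the shapes that ARA traces can contain. We then encode satisfiability as an ordering problem, and realize this problem using any one of those shapes.

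\subsection{Hard Shapes}

Deleting the $\po$ steps cuts a shape into \emph{segments}. A segment may be a single label, and a shape without $\po$ steps is one segment. In any walk of that shape, the events of one segment are on the same variable. A segment is \emph{active} if it contains an $\ow$ step.

\begin{definition}
A cycle shape is \emph{hard} if it has at least two active segments, and at least one of them begins with a load or update label.
\end{definition}

The cycles of Figure~\ref{fig:litmus}(b) and (c) are hard, and the cycle of (a) is not. Another hard shape is that of independent reads of independent writes, which consists of two copies of $\W\,\rfe\,\R\,\po\,\R\,\ow\,\W$.

\begin{lemma}\label{lem:ara}
A coherent trace is in ARA iff every cycle shape it contains is hard.
\end{lemma}
\begin{proof}
Consider a closed walk whose shape is not hard. If it has at most one active segment, all its $\ow$ edges are on one variable, so RA is violated. Otherwise each active segment begins at a store. By~\eqref{eq:collapse}, this store is $\co$-before the target of the last $\ow$ edge of the segment. We thus obtain a closed walk in $\po\cup\rf\cup([\W];\co)$.

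Conversely, a coherent trace outside RA contains a shape with one $\ow$ step, and such a shape is not hard. In a cycle of $\po\cup\rf\cup([\W];\co)$, the first $\ow$ edge of an active segment leaves a store. No $\rf$ edge enters a store, so the segment begins there, and again the shape is not hard.
\end{proof}

\subsection{Ladders}

Let $\varphi$ be a CNF formula in which each clause has three literals, numbered modulo $3$, and let $g\ge2$. We define a directed graph whose nodes are partitioned into \emph{sites}. Each atom $p$ has a site with nodes $p$ and $\neg p$. Each clause $c$ has a site with nodes $c_0,c_1,c_2$. For the $i$-th literal $\ell$ of $c$ there is a \emph{ladder} with \emph{rungs} $\langle u_t,v_t\rangle$, $0\le t\le g$, where
\[
\langle u_0,v_0\rangle=\langle\neg\ell,\ell\rangle,\qquad
\langle u_g,v_g\rangle=\langle c_i,c_{i+1}\rangle .
\]
Each inner rung is a new site with two nodes. The arcs of the ladder form two \emph{rails}, which run in opposite directions:
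\[
\begin{array}{ccccccccccc}
\neg\ell&=&u_0&\longleftarrow&u_1&\longleftarrow&\cdots&\longleftarrow&u_g&=&c_i\\
\ell&=&v_0&\longrightarrow&v_1&\longrightarrow&\cdots&\longrightarrow&v_g&=&c_{i+1}.
\end{array}
\]
An \emph{ordering} is a total order $<$ on each site. It has a \emph{twist} at position $t$ of a ladder if $u_{t-1}<v_{t-1}$ and $v_t<u_t$. We let $H_<$ be the graph that has all the arcs, and an \emph{order edge} from $n$ to $n'$ whenever $n<n'$.

\begin{lemma}\label{lem:ladder}
\begin{enumerate}
\item[(i)] If $\varphi$ is unsatisfiable, every ordering has a twist.
\item[(ii)] If $\varphi$ is satisfiable, there is an ordering such that every closed walk of $H_<$ contains a whole $u$-rail and a whole $v$-rail as consecutive subwalks.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Call $\ell$ true if $\ell<\neg\ell$. Some clause $c$ has three false literals, and its three ladders have $u_0<v_0$. Without a twist they also have $u_g<v_g$. This gives $c_0<c_1<c_2<c_0$, a contradiction.

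(ii) Fix a satisfying assignment and put each true literal before its negation. Order the inner rungs of each ladder like its rung $0$. For each clause $c$, choose a true literal, say the $i$-th, and put $c_{i+1}<c_{i+2}<c_i$. Every ladder with a false literal then has $u_g<v_g$.

The inner rungs of a ladder all point the same way. So no closed walk stays among its inner nodes, and a walk through them changes rail at most once. A passage that changes rail goes from $v_0$ to $u_0$ if the literal is true, and from $u_g$ to $v_g$ if it is false. In both cases it moves upward within one site, just as an order edge does. A closed walk must therefore contain a passage that does not change rail, and so crosses between the atom sites and the clause sites. It must also cross back. The two crossings are a $u$-rail and a $v$-rail.
\end{proof}

\subsection{From Ladders to Traces}

An \emph{observer} of distinct writes $\langle w,w'\rangle$ on one variable is a new thread with two loads, reading first from $w$ and then from $w'$. By (C3), it forces $w<_\co w'$.

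The \emph{strand} of a path shape $\lambda_0\rho_1\cdots\rho_m\lambda_m$ consists of new events $e_0,\dots,e_m$ with these labels, arranged as follows.
\begin{itemize}
\item A new thread begins at $e_0$ and after each $\rfe$ or $\ow$ step. Within a thread, $\po$ follows the indices.
\item Each segment, other than a lone fence, has its own variable.
\item If $\rho_j$ is $\rfi$ or $\rfe$, then $e_j$ reads from $e_{j-1}$. Every other read has its own \emph{feeder}, a new store in a new thread, as its source.
\item If $\rho_j$ is $\ow$, we add an observer of $\langle\wrt(e_{j-1}),e_j\rangle$.
\end{itemize}
In every coherent extension, $e_0,\dots,e_m$ is a walk of the given shape.

Let $X_1,Y_1,\dots,X_g,Y_g$ be path shapes. Each must begin with a write label, contain a $\po$ step, and end with a non-fence label. We define a weak trace $\tau_\varphi$. Each site has a variable, and each node $n$ has an \emph{anchor} $z_n$, a store to that variable in a thread of its own. Each arc $u_t\to u_{t-1}$ gets a strand of shape $X_t$, and each arc $v_{t-1}\to v_t$ gets a strand of shape $Y_t$. For the strand $e_0,\dots,e_m$ of an arc $n\to n'$, the first segment uses the variable of $n$, the last segment uses that of $n'$, and all other variables are private. We add observers of $\langle z_n,e_0\rangle$ and $\langle\wrt(e_m),z_{n'}\rangle$. For fixed shapes, $\tau_\varphi$ has $O(|\varphi|)$ events.

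\begin{lemma}\label{lem:no}
If $\varphi$ is unsatisfiable, every coherent extension of $\tau_\varphi$ contains the cycle shape $X_t\,\ow\,Y_t\,\ow$ for some $t$.
\end{lemma}
\begin{proof}
Order the nodes of each site by the $\co$ order of their anchors. The observers give the following property.
\begin{quote}
$(*)$ If $n<n'$, there is an $\ow$ edge from the last event of each strand entering $n$ to the first event of each strand leaving $n'$.
\end{quote}
By Lemma~\ref{lem:ladder}(i) there is a twist, that is, a cycle $u_t\to u_{t-1}<v_{t-1}\to v_t<u_t$. By $(*)$, its two strands form the required closed walk.
\end{proof}

\subsection{The Reduction}

\begin{theorem}\label{thm:gap}
Fix a hard shape $\sigma$. From a 3-CNF formula $\varphi$ one can compute in polynomial time a weak trace with $O(|\varphi|)$ events such that
\begin{enumerate}
\item[(i)] if $\varphi$ is unsatisfiable, every coherent extension contains $\sigma$; and
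\item[(ii)] if $\varphi$ is satisfiable, the weak trace is SC-consistent.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $I$ be an active segment of $\sigma$ that begins with a read label, and let $J$ be another active segment. Deleting one $\ow$ step of $I$ and one of $J$ cuts $\sigma$ into two path shapes, each with a $\po$ step. We fix the step of $J$ and cut in two ways.
\begin{itemize}
\item Cut at the \emph{last} $\ow$ step of $I$. Let $X_1$ be the piece that begins after this step, and $Y_1$ the other piece.
\item Cut at the \emph{first} $\ow$ step of $I$. Let $X_2$ be the piece that ends before this step, and $Y_2$ the other piece.
\end{itemize}
Then $X_t\,\ow\,Y_t\,\ow=\sigma$ for $t=1,2$. Neither the first segment of $X_1$ nor the last segment of $X_2$ has an $\ow$ step.

Build $\tau_\varphi$ with $g=2$, and modify it at the node $u_1$ of each ladder. Let $b$ be the first event and $s$ the last write in the first segment of the strand leaving $u_1$. Let $r$ and $a$ be the first and last events in the last segment of the strand entering $u_1$. By the choice of $I$, the event $r$ is a read. Remove the anchor of $u_1$, its two observers, and the feeder of $r$. Let $r$ read from $s$ instead.

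(i) The writes from $b$ to $\wrt(a)$ are consecutive members of one chain. By (C2), the anchor $z_{v_1}$ cannot lie among them in $\co$. Hence either $z_{v_1}<_\co b$ or $\wrt(a)<_\co z_{v_1}$. Put $v_1<u_1$ in the first case and $u_1<v_1$ in the second, and order the other sites by their anchors. Property $(*)$ still holds, so the proof of Lemma~\ref{lem:no} yields $\sigma$.

(ii) We give an interleaving. The \emph{block} of a node other than $u_1$ lists, in this order, the last segments of its entering strands, its anchor, and its leaving strands without their last segments. Each node $u_1$ has two blocks. The block $\Out$ is its leaving strand without the last segment, and the block $\In$ is the last segment of its entering strand. We denote the other blocks by their nodes. Fix a satisfying assignment. After the initializers, list the blocks in four phases.
\begin{enumerate}
\item List $\Out$ for each ladder with a false literal.
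\item For each atom, with true literal $\ell$, list $\ell$, then $v_1,\Out$ for each ladder of $\ell$, and then $\neg\ell$.
\item For each clause $c$, choose $i$ such that its $i$-th literal is true, and list $c_{i+1},c_{i+2},c_i$. If the $j$-th literal is false, insert $\In,v_1$ of its ladder between $c_j$ and $c_{j+1}$.
\item List $\In$ for each ladder with a true literal.
\end{enumerate}
Insert each feeder directly before its reader. Then insert each observer load directly after its source.

The blocks of one ladder appear in the following order, where braces leave the order open:
\[
\begin{array}{ll}
\text{true literal:}& v_0,\ v_1,\ \Out,\ u_0,\ \{u_2,v_2\},\ \In;\\
\text{false literal:}& \Out,\ \{u_0,v_0\},\ u_2,\ \In,\ v_1,\ v_2 .
\end{array}
\]
In both cases $v_0,v_1,v_2$ appear in this order, $u_2$ precedes $\In$, and $\Out$ precedes $u_0$. So every strand is listed in order. The two writes of each observer are also listed in the required order. The list therefore respects $\po$.

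Every read other than the events $r$ is separated from its source only by observer loads. For $r$, the non-initial writes on its variable all lie in the blocks $\Out$, $\In$ and $v_1$ of its ladder. The write $s$ is the last of them in $\Out$, the read $r$ begins $\In$, and $\Out$ precedes $\In$ without $v_1$ in between. So every read takes its value from the latest write on its variable, and the list is an SC execution.
\end{proof}

\begin{theorem}\label{thm:main}
ARA is a tractable cycle model. If a cycle model $\M$ forbids some trace of ARA, then $\M$-consistency is NP-hard.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:ara} and Theorem~\ref{thm:sat}. For the second, let $\M=\M(L)$. The forbidden trace contains some $\sigma\in L$, and $\sigma$ is hard by Lemma~\ref{lem:ara}. Since $\mathrm{SC}\subseteq\M$, the weak trace of Theorem~\ref{thm:gap} is $\M$-consistent iff $\varphi$ is satisfiable.
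\end{proof}

The hardness carries over, under Turing reductions, to the incremental query used in~\cite{AAJN18}: given a consistent weak trace, from which writes can a new read take its value? Indeed, by (P1) and the argument for (P2), we can decide consistency by adding the events in an order extending $\hb$ and asking this question at each read.

The theorem also characterizes RA and SRA. Call a cycle model \emph{uniform} if it equals $\M(L)$ for a set $L$ with the following property. Each store label $\lambda$ has an update label $\lambda'$ such that replacing one occurrence of $\lambda$ by $\lambda'$ in a shape of $L$ gives a shape of $L$. When update labels exist, RA, SRA and SC are uniform.

\begin{corollary}\label{cor:ra}
Assume $\mathrm{P}\ne\mathrm{NP}$. If there are no update labels, SRA is the strongest tractable cycle model. If there are, RA is the strongest tractable uniform cycle model.
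\end{corollary}
\begin{proof}
Without updates, SRA equals ARA. For the second claim, RA is tractable by Theorem~\ref{thm:sat}. If a uniform model forbids an RA trace, then $L$ has a shape with at least two active segments. Replacing at most one store label gives a hard shape in $L$, and Theorem~\ref{thm:gap} applies.
\end{proof}

\section{A Dichotomy}\label{sec:dich}

Theorem~\ref{thm:main} says nothing about the models that allow all ARA traces. In this section we classify them too, provided that they are given by axioms of the following form.

\subsection{Flat Models}

A regular set $K$ of path shapes defines a relation, namely the pairs of events joined by a walk with shape in $K$. An \emph{axiom} states that this relation is irreflexive, or that it is acyclic.

\begin{definition}\label{def:flat}
An axiom is \emph{flat} if the number of $\ow$ steps in the shapes of $K$ is bounded, and each $\ow$ step directly follows a $\po$ step. A \emph{flat model} consists of the coherent traces that satisfy a finite set of flat axioms.
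\end{definition}

The cycles forbidden by a flat acyclicity axiom can still have any number of $\ow$ steps. By~\eqref{eq:collapse}, the part of a segment up to its last $\ow$ edge can be collapsed to one $\ow$ edge. This gives the following flat definitions, where $\mathtt{ppo}$ is $\po$ without its store-to-load pairs.
\[
\begin{array}{ll}
\text{SC:}&\mathrm{acyclic}(\po\cup\rf\cup\po;\ow)\\
\text{TSO:}&\mathrm{acyclic}(\mathtt{ppo}\cup\rfe\cup\mathtt{ppo};\ow)\\
\text{RA:}&\mathrm{irreflexive}((\po\cup\rf)^*;\po;\ow)\\
\text{SRA:}&\text{RA and }\mathrm{acyclic}(\po\cup\rf\cup\po;[\W\cup\U];\ow)\\
\text{ARA:}&\text{RA and }\mathrm{acyclic}(\po\cup\rf\cup\po;[\W];\ow)
\end{array}
\]

\begin{theorem}\label{thm:dich}
Every flat model is an arbitration model or has an NP-complete consistency problem. There is an algorithm that, given the axioms, either returns an equivalent arbitration model or correctly reports NP-completeness.
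\end{theorem}

The rest of this section proves the theorem. Fix a flat model $\M$. Consistency is in NP, since the axioms can be evaluated in polynomial time once $\co$ has been guessed.

\subsection{Store Cycles}

We first normalize the axioms. By (C2), an $\ow$ edge from a store to an update is equivalent to a walk in $\rf^+\cup(\ow;[\W];\rf^+)$. We replace each such step accordingly. The axioms remain regular and flat, and now every $\ow$ step that leaves a store also enters a store.

Write $\M=\M(L)$, where an irreflexivity axiom contributes to $L$ the cycle shapes in its set $K$, and an acyclicity axiom contributes the cycle shapes that are concatenations of members of $K$. If $L$ has a hard shape, Theorem~\ref{thm:gap} gives NP-hardness. From now on we assume that it has none.

A \emph{store cycle} is a closed walk of shape $\pi_1\,\ow\,\pi_2\,\ow\cdots\pi_k\,\ow$, where $k\ge1$ and the $\pi_i$ are bridges. By flatness, each $\ow$ step of a shape in $L$ begins its own segment. As the shape is not hard, it is the shape of a store cycle whenever it has at least two $\ow$ steps. The same holds for a shape with one $\ow$ step that comes from an acyclicity axiom, since going around it twice also gives a shape in $L$. Shapes without $\ow$ steps can be discarded by (C1). So we may take $L=L_1\cup L_2\cup L_\infty$, where
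\begin{itemize}
\item $L_1$ comes from irreflexivity axioms, and its shapes have one $\ow$ step;
\item $L_2$ comes from irreflexivity axioms, and consists of store-cycle shapes with between $2$ and $d$ bridges, for a constant $d$; and
\item $L_\infty$ comes from acyclicity axioms, and consists of store-cycle shapes.
\end{itemize}

The set $L_\infty$ is described by a finite graph. For an acyclicity axiom, present an automaton for $K$ as a graph with labels on its vertices and steps on its edges. We can arrange that each label has one start vertex without incoming edges and one end vertex without outgoing edges, and that every edge lies on a start-to-end path. By flatness, no $\ow$ edge lies on a cycle. Now identify the start and end vertex of each label. A closed walk with an $\ow$ edge must pass through an identified vertex, so its shape is a concatenation of members of $K$. Let $\A$ be the disjoint union of these graphs. Then $L_\infty$ is exactly the set of shapes of closed walks of $\A$ that have an $\ow$ edge.

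\subsection{Bridges as Relations}

A \emph{shortcut} of a bridge $\pi$ is obtained by replacing zero or more disjoint nonempty stretches of $\po$ and $\rfi$ steps by single $\po$ steps. In a coherent trace, two stores joined by a walk of shape $\pi$ are also joined by walks of all its shortcuts. In the strand of $\pi$, every causal walk from the first to the last event has a shortcut of $\pi$ as its shape.

Let $m(\pi)$ relate the vertices $q$ and $q'$ of $\A$ if some walk from $q$ to $q'$ consists of an $\ow$ edge followed by a shortcut of $\pi$. If $\pi'$ is a shortcut of $\pi$, then $m(\pi')\subseteq m(\pi)$. Let $S$ be the finite semigroup generated by the relations $m(\pi)$ under composition, which we now write as a product.

\begin{lemma}\label{lem:prod}
Suppose that a coherent trace has a store cycle with bridges $\pi_1,\dots,\pi_k$, and let $s=m(\pi_1)\cdots m(\pi_k)$. If the shape of the cycle is in $L_\infty$, then $s$ is cyclic. If $s$ is cyclic, then the trace contains a shape of $L_\infty$.
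\end{lemma}
\begin{proof}
A closed walk of $\A$ with the given shape yields a pair $\langle q,q\rangle\in s$. Conversely, a pair $\langle q,q\rangle\in s^j$ yields a closed walk of $\A$ that runs $j$ times through shortcuts of $\pi_1,\dots,\pi_k$. The trace has a closed walk of the same shape, which goes $j$ times around the store cycle.
\end{proof}

The next lemma is an elementary fact about finite semigroups. It shows that, unless two families of forbidden cycles are incompatible, each bridge can be judged on its own.

\begin{lemma}\label{lem:semi}
Suppose that $ef$ is cyclic for all nonempty idempotents $e,f\in S$. Then, for all $s,t\in S$, the product $st$ is cyclic iff both $s$ and $t$ are cyclic.
\end{lemma}
\begin{proof}
Every element of $S$ has an idempotent power, and is cyclic iff that power is nonempty. If there is no nonempty idempotent, the claim is trivial. Otherwise choose one, $e$, for which the monoid $eSe$ is smallest, and let $G$ be the group of units of $eSe$.

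A nonempty idempotent $f\in eSe$ has $fSf\subseteq eSe$. By minimality the two monoids are equal, so $f=e$. Hence the cyclic elements of $eSe$ are exactly those of $G$. As $eSe$ is finite, a product in it lies in $G$ iff all its factors do. Moreover, $efe\in G$ for every nonempty idempotent $f\in S$, because $ef$ is cyclic and $(ef)^{j+1}=(efe)^jf$.

Let $N=\{s\in S\mid ese\in G\}$. We show that $st\in N$ iff $s,t\in N$. Suppose that $este$ has inverse $\gamma$ in $G$. Then $f=t\gamma s$ is idempotent, and it is nonempty because $(es)f(te)=este$. So $efe=(ete)\gamma(ese)$ is in $G$, and $s,t\in N$. Conversely, let $\gamma$ and $\delta$ be the inverses of $ese$ and $ete$. Then $\gamma s$ and $t\delta$ are idempotent, and they are nonempty because $\gamma se=e=et\delta$. Their product $\gamma(este)\delta$ is therefore cyclic, and $st\in N$.

If $s\in N$, all its powers are in $N$ and hence nonempty, so $s$ is cyclic. If $s$ is cyclic, its idempotent power is in $N$, and hence so is $s$. Thus $N$ is the set of cyclic elements.
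\end{proof}

\subsection{Satisfiable Instances}

We will again use $\tau_\varphi$, with Lemma~\ref{lem:no} for the unsatisfiable case. Satisfiable instances can no longer be made SC-consistent. Instead we control all their store cycles.

\begin{lemma}\label{lem:yes}
Let each $X_t$ and $Y_t$ be a sequence of bridges joined by $\ow$ steps, and let $\varphi$ be satisfiable. Then $\tau_\varphi$ has an extension in RA with the following property. Every store cycle is a sequence of complete traversals of strands, each following shortcuts of the bridges of its strand, and it traverses a whole $u$-rail and a whole $v$-rail.
\end{lemma}
\begin{proof}
Take the ordering of Lemma~\ref{lem:ladder}(ii). On a private variable, let $\co$ follow the strand, with the feeder first if there is one. On a site variable, let $\co$ follow the order of the nodes. For each node, list the last events of its entering strands, then its anchor, and then the writes in the first segments of its leaving strands, one strand at a time.

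Conditions (C1) and (C2) hold. A causal walk can leave a strand only for an observer, and a strand never returns to a variable that it has left. So a causal walk between two events on one variable stays on that variable, and $\wrt$ never decreases along it. By Lemma~\ref{lem:one}, the trace is in RA.

An $\ow$ edge of a store cycle goes from the end of a bridge to the start of a bridge. No bridge starts or ends at an anchor. Initializers lie on no cycle, and a feeder is the only other store on its variable. So the edge is either an $\ow$ step prescribed within a strand, or it goes from the last event of a strand entering some node $n$ to the first event of a strand leaving some node $n'\ge n$. The store cycle thus consists of complete traversals, and projects to a closed walk of $H_<$. Lemma~\ref{lem:ladder}(ii) finishes the proof.
\end{proof}

Since this extension is in RA, it contains no shape of $L_1$. To show that it is in $\M$, we only need to exclude $L_2$ and $L_\infty$.

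\subsection{Proof of Theorem~\ref{thm:dich}}

We distinguish four cases. Each case assumes that the earlier ones fail.

\paragraph{Case 1: $ef$ is acyclic for some nonempty idempotents $e,f\in S$.}
Let $P_e$ and $P_f$ be sequences of bridges, joined by $\ow$ steps, whose products are $e$ and $f$. Take $g=d+2$. Put $X_t=Y_t=P_e$ for $t<g$, and $X_g=Y_g=P_f$.

If $\varphi$ is unsatisfiable, every coherent extension of $\tau_\varphi$ has a store cycle with product $ee=e$ or $ff=f$. By Lemma~\ref{lem:prod}, it is not in $\M$.

If $\varphi$ is satisfiable, take the extension of Lemma~\ref{lem:yes}. Each store cycle has more than $d$ bridges, so its shape is not in $L_2$. Its product is contained in a product of $e$'s and $f$'s in which both occur. After rotation the latter is a power of $ef$, so it is acyclic. By Lemma~\ref{lem:prod}, the shape is not in $L_\infty$ either. So consistency is NP-hard.

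\medskip
In the remaining cases Lemma~\ref{lem:semi} applies. Call a bridge $\pi$ \emph{live} if $m(\pi)$ is cyclic, and \emph{dead} otherwise. A shortcut of a dead bridge is dead. Lemmas~\ref{lem:prod} and~\ref{lem:semi} give two facts.
\begin{enumerate}
\item[(A)] All bridges of a shape in $L_\infty$ are live.
\item[(B)] A trace with a store cycle whose bridges are all live is not in $\M$.
\end{enumerate}

\paragraph{Case 2: some shape of $L_2$ has a dead bridge.}
Write this shape as $\pi_1\,\ow\cdots\pi_k\,\ow$, with $k\ge2$ and $\pi_1$ dead. Take $g=d+2$, and put $X_t=\pi_1$ and $Y_t=\pi_2\,\ow\cdots\ow\,\pi_k$ for all $t$. If $\varphi$ is unsatisfiable, every coherent extension contains the shape. If $\varphi$ is satisfiable, every store cycle in the extension of Lemma~\ref{lem:yes} has more than $d$ bridges, and one of them is a shortcut of $\pi_1$. Its shape is therefore not in $L_2$, and by (A) not in $L_\infty$. So consistency is NP-hard.

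\medskip
From now on, (A) holds for $L_2$ as well.

\paragraph{Case 3: two live bridges $\alpha,\beta$ have a dead concatenation $\alpha\beta$.}
Take $g=2$, $X_1=\beta$, and $X_2=Y_1=Y_2=\alpha$. At each node $u_1$, remove the anchor and its observers. Join the entering and the leaving strand into a single strand of shape $\alpha\beta$, and use the store shared by its two halves as the anchor of $u_1$.

Property $(*)$ still holds, with the two halves in the role of strands. So if $\varphi$ is unsatisfiable, every coherent extension has a store cycle with two live bridges, and by (B) it is not in $\M$.

If $\varphi$ is satisfiable, define $\co$ as in Lemma~\ref{lem:yes}, listing the shared store once. The joined strand visits three different site variables and returns to none, so the extension is in RA as before. Each store cycle again projects to a closed walk of $H_<$. The only difference is that one bridge may now cover both halves of a joined strand. The closed walk contains a rail $u_2\to u_1\to u_0$ as a consecutive subwalk. Between these two arcs the store cycle has no $\ow$ edge, since that edge would go from the shared store to itself. Hence the cycle has a bridge that is a shortcut of $\alpha\beta$, and this bridge is dead. By (A), the extension is in $\M$. So consistency is NP-hard.

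\paragraph{Case 4: otherwise.}
Let $B$ be the set of live bridges. For fixed $q,q'$, the set of bridges $\pi$ with $\langle q,q'\rangle\in m(\pi)$ is regular, since an automaton can guess the shortcut while following $\A$. Whether $\pi$ is live depends only on $m(\pi)$, so $B$ is regular. We claim that $\M=\Arb(L_1,B)$.

Consider a trace in $\M(L_1)$. If it contains a shape of $L_2\cup L_\infty$, then by (A) the relation $R_B\cup\co|_\W$ is cyclic. Conversely, suppose that this relation is cyclic. The relation $R_B$ is irreflexive by (C1), and transitive because Case~3 fails. The relation $\co|_\W$ is irreflexive and transitive too. A shortest cycle therefore alternates between the two. It is a store cycle with live bridges, and by (B) the trace is not in $\M$. This proves the claim.

\medskip
Finally, the case distinction is effective. The hard shapes form a regular set, and so do the bridges with any given value of $m$. We can thus compute $S$ and $B$. Case~1 is a finite check, and the other conditions are emptiness tests for regular sets. \qed

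\subsection{Examples}

Adding $\mathrm{irreflexive}(\po;[\W];\ow;\po;[\W];\ow)$ to RA forbids the outcome of Figure~\ref{fig:litmus}(a). The resulting model lies between ARA and RA, which are both tractable. It has no acyclicity axiom, so all bridges are dead, and it is NP-complete by Case~2.

Next, let $F_1$ and $F_2$ be distinct fence labels, and consider the two axioms
\[
\mathrm{acyclic}([\W];\po;[F_i];\po;[\W];\ow;[\W]),\qquad i=1,2 .
\]
Adding either of them to RA gives an arbitration model. Adding both gives an NP-complete model by Case~1, because cycles that use only one kind of fence are forbidden while mixed cycles are not.

\section{Related Work}

The closest earlier work is that of Abdulla et al.~\cite{AAJN18}, which provides weak traces, saturation and schedules, and that of Tun\c{c} et al.~\cite{TAC23}. The latter gives near-linear algorithms for RA, RC20 and RMW-free SRA, and proves that SRA with RMWs is NP-complete. The proof of Theorem~\ref{thm:sat} combines their treatment of RMW chains with a global acyclicity test like the one for RMW-free SRA. Our contribution on that side is to identify the models to which the combination applies. Exploration that is parametric in the model is due to Kokologiannakis et al.~\cite{KRV19}, and Theorem~\ref{thm:dpor} is an adaptation of these known methods. With a bounded number of threads, polynomial time per weak trace is also possible under SC~\cite{AAJ19}, and under TSO and PSO~\cite{BCG21}.

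Gibbons and Korach~\cite{GK97} proved hardness for SC with a given read-from relation. The choice that we place at the node $u_1$ in Theorem~\ref{thm:gap}, where a write goes either before a source or after its reader, is the one in Papadimitriou's polygraphs~\cite{Pap79}. Reductions that cover a whole range of models were developed by Furbach et al.~\cite{FMS15} and used in~\cite{CKM24,GKS26}. Those results concern inputs in which $\rf$ is unknown, a problem that is already hard for RA. Theorem~\ref{thm:gap} is a range reduction with $\rf$ given, and it applies to every hard shape.

For transactions, Biswas and Enea~\cite{BE19} separate three tractable isolation levels from three NP-complete ones. Bouajjani et al.~\cite{BER25} define a syntactic class of saturable levels, in which visibility does not depend on the commit order. Arbitration models follow the same principle. Theorem~\ref{thm:dich} supplies a converse for flat memory models, up to equivalence of models and unless P\,=\,NP.

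Describing weak behaviors by cycles goes back to Shasha and Snir~\cite{SS88} and underlies the axiomatic framework of Alglave et al.~\cite{AMT14}. Regular axioms have been used for deciding inclusion between models~\cite{KLV23} and for a general theorem on robustness~\cite{CSA26}. The languages of those papers are richer than ours. We are not aware of an earlier result that identifies a strongest tractable model, or that classifies read-from consistency for an entire language of axioms.

\section{Conclusions and Future Work}

We have located the limit of polynomial-time read-from consistency checking among cycle models. Unless P\,=\,NP, a tractable cycle model must allow every ARA trace, and ARA itself is tractable. For flat models we have a full classification, in which one saturation algorithm handles all cases that are not NP-complete.

Two questions remain open. The first is whether the dichotomy extends to regular axioms that are not flat. By Theorem~\ref{thm:main}, only models that include ARA are in question there. The second is what happens when shapes may use converse edges, or may require a $\po$ step to stay on one variable. Such shapes can speak about coherence edges that are already determined by the weak trace, and our theorems do not cover them.

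\end{document}
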